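# Sharp worst-case bounds on the sparsity patterns of iterative data-driven tight frame construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven tight frame scheme of Cai, Ji, Shen and Ye alternates between a singular value decomposition and hard thresholding. Bao, Ji and Shen observed that its coefficient increments fail to decay, and obtained convergence by adding proximal terms. This paper determines how many sparsity patterns the two schemes can go through. Fix the filter size $m\times m$, $m\ge2$, put $d=m^2(m^2-1)/2$, and start from the DCT filters. For large $N$ we construct a periodic $N$-pixel image on which each of the first $(N/2m^6)^d$ iterations of the original scheme is uniquely determined and produces a new pattern. With a fixed rule for ties, no run has more than $(1200N/m^2)^d$ different patterns, so the exponent is exact. For the proximal scheme with constant coefficient weight $\mu\in[N^{1-d},1/10]$, the worst-case number of pattern changes is of order $N/\mu$, with constants depending only on $m$. The lower bounds assume exact arithmetic and use real-valued images of very large dynamic range.

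*Keywords:* Tight frame; Sparse approximation; Non-convex optimization; Worst-case analysis

## 1. Introduction

A tight frame adapted to an image often represents it more sparsely than a predefined system does. Cai et al. [2] learn such a frame from the $m\times m$ patches of the image. With $n=m^2$ and the patches stored as the columns of $Y$, their model is

$$
\min_{C,\ D^\top D=I_n} L(C,D):=\|C-D^\top Y\|_F^2+\lambda^2\|C\|_0. \tag{1}
$$

Alternating minimization for (1), called Algorithm 1 below, has closed-form steps and is fast in practice.

Bao, Ji and Shen [1] proved that the limit points of Algorithm 1 are stationary. In their experiment the increments $\|C_{k+1}-C_k\|_F$ did not decay. They therefore added proximal terms and proved that the resulting Algorithm 2 generates a sequence of finite length. One obstacle to decay is a change in the *sparsity pattern*, the set of non-zero entries of $C_k$: in Algorithm 1, every such change forces an increment of at least $\lambda$. It is then natural to ask how long the pattern can keep changing, and how much the proximal terms help.

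Two elementary upper bounds are available for an image with $N$ pixels. The orthogonal group has dimension $d=n(n-1)/2$, so all filter matrices together produce only $O_m(N^d)$ patterns. For Algorithm 2 with coefficient weight $\mu$, the descent inequality of [1] permits only $O_m(N/\mu)$ pattern changes. The first bound ignores the dynamics completely. The second would be attained only if a fixed fraction of the objective were spent on pattern changes, each at essentially the least possible cost.

In this paper, we show that both bounds are attained, for every fixed $m\ge2$ and large $N$, from the DCT initialization used in [1]. Algorithm 1 can move to a new pattern at each of $\Omega_m(N^d)$ consecutive iterations (Theorem 3.3). In terms of patterns visited, it is thus no better in the worst case than exhaustive search. A bounded proximal term on the filters alone does not change this. Algorithm 2, with coefficient weights at most $\mu\le1/10$, can visit $\Omega_m(\min\{N/\mu,N^d\})$ patterns (Theorem 4.3). Hence the descent estimate of [1] is sharp up to a factor depending on $m$ whenever $N^{1-d}\le\mu\le1/10$.

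The examples are actual images, with all overlapping patches included. Their pixel values are very large compared with $\lambda$, and the statements concern finitely many iterations in exact arithmetic.

## 2. Brief review of the two schemes and related works

### 2.1. The iteration schemes

An image $g$ is a real $\nu\times\nu$ array with periodic boundary conditions, where $\nu\ge2m$ and $N=\nu^2$. The columns of $Y=Y(g)\in\mathbb R^{n\times N}$ are all its $m\times m$ patches. The constant factor used in [1] is absorbed into $g$.

The hard thresholding operator $\mathcal T_\theta$ keeps entries of modulus greater than $\theta$ and zeroes those of modulus less than $\theta$. An entry of modulus $\theta$ is a *tie*, and may be kept or zeroed. For an SVD $B=V_1\Sigma V_2^\top$, write $\operatorname{polar}(B)=V_1V_2^\top$. This factor is unique and depends smoothly on $B$ when $B$ is invertible. Both schemes have the form [1, Proposition 4.1]

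$$
\begin{cases}
D_{k+1}=\operatorname{polar}(YC_k^\top+\lambda_kD_k),\\[1mm]
C_{k+1}\in\mathcal T_{\lambda/\sqrt{1+\mu_k}}(U_{k+1}),\qquad
U_{k+1}:=\dfrac{D_{k+1}^\top Y+\mu_kC_k}{1+\mu_k}.
\end{cases}\tag{2}
$$

These steps minimize $L(C_k,D)+\lambda_k\|D-D_k\|_F^2$ and $L(C,D_{k+1})+\mu_k\|C-C_k\|_F^2$, respectively. Algorithm 1 has $\lambda_k=\mu_k=0$. In Algorithm 2, the weights are bounded above and bounded away from zero.

A *run* is a sequence satisfying (2), with non-negative weights, in which $D_0$ is the orthonormal two-dimensional DCT-II basis, $U_0=D_0^\top Y$ and $C_0\in\mathcal T_\lambda(U_0)$. The only property of $D_0$ we need is that every filter is non-zero at the four corners of the patch. This holds because $\cos(\pi j/2m)\neq0$ for $0\le j<m$.

Every run satisfies

$$
L(C_{k+1},D_{k+1})+\mu_k\|C_{k+1}-C_k\|_F^2\le L(C_k,D_k)\le nN\lambda^2. \tag{3}
$$

The last inequality holds because each entry contributes at most $\lambda^2$ to $L(C_0,D_0)$. Dividing $g$ and $C_k$ by $\lambda$, and $\lambda_k$ by $\lambda^2$, reduces everything to $\lambda=1$. All constructions use this normalization.

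### 2.2. Related works

The convergence proof in [1] builds on the Kurdyka–Łojasiewicz framework of [3]. Convergence results for transform learning were obtained in [4]. Local linear convergence under generative data models was proved in [5] for a sparsity-constrained variant of (1), and in [6] for orthogonal dictionary learning. For a related threshold-and-polar method in sparse PCA, [7] proves finite support identification under a strict margin at the limit. These results do not give the worst-case number of patterns, and we know of no earlier lower bound on this number for (2).

The closest analogues concern other algorithms. For $k$-means, counting Voronoi partitions gives an upper bound [8], while [9,10] give super-polynomial lower bounds with a growing number of clusters. For the simplex method, the Klee–Minty examples [11] extend to deformed products that visit a constant fraction of the largest possible number of vertices in fixed dimension [12].

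From these works we borrow the idea of a hierarchy in which each level repeatedly restarts the next. Multiplying oscillations by composing triangle waves is also familiar from depth separation for neural networks [13,14]. The task here is to realize such a hierarchy in a descent method, using all $d$ degrees of freedom and only the patches of one image. For Algorithm 2, this must also be done with only a constant-factor loss of energy per level.

## 3. Sparsity patterns generated by Algorithm 1

In this section, we first show that (2) can reproduce a class of piecewise affine recursions on $\mathbb R^d$. We then choose a recursion that counts.

### 3.1. Images with prescribed dynamics

A *probe* is an affine function on $\mathbb R^d$ that depends on at most two consecutive coordinates. Each probe will be the approximate value of one frame coefficient. A probe pushes the filters only while its coefficient is zeroed.

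**Proposition 3.1.** *Let $\lambda=1$. Fix gradients $w_1,\dots,w_P$ of probes, numbers $\rho_1,\dots,\rho_d>0$, and $\xi\in(0,1]$. There is $h_0>0$ with the following property.*

*Let $0<h\le h_0$, $t^0\in\mathbb R^d$, $T\in\mathbb N$, $b\ge0$ and $\lfloor\nu/2m\rfloor^2>P$. Let $\ell_1,\dots,\ell_P$ be any probes with these gradients. Then there are a $\nu\times\nu$ image and $P$ marked positions in the coefficient matrix such that every run with $\lambda_k\le b$ and $\mu_k\le\mu\le1/10$ admits points $t^1,\dots,t^{T+1}$ satisfying (a)–(c) for $0\le k\le T$.*

*Here $u_p^k$ is the entry of $U_k$ at the $p$-th marked position, $J_k$ is the set of $p$ for which $C_k$ vanishes there, and $\beta=2\mu+\xi h$.*

(a) *The matrix $YC_k^\top+\lambda_kD_k$ is invertible, and all unmarked entries of $U_k$ have modulus greater than $2$.*

(b) *We have $|u_p^k-\ell_p(t^k)|\le\beta$. Moreover, $p\in J_k$ if $|\ell_p(t^k)|<1-\beta$, and $p\notin J_k$ if $|\ell_p(t^k)|>1+\beta$.*

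(c) *For $1\le j\le d$,*

$$
t_j^{k+1}=t_j^k+h\rho_j(F_j^k+\delta_j^k),\qquad
F^k:=-\sum_{p\in J_k}u_p^kw_p,\qquad|\delta_j^k|\le\xi .
$$

**Proof.** *Step 1: coordinates.* List the $d$ pairs in $\{1,\dots,n\}$ in the order

$$
\{1,n\},\{1,n-1\},\dots,\{1,2\},\ \{2,n\},\dots,\{2,3\},\ \dots,\ \{n-1,n\}.
$$

Consecutive pairs have a common element. If the $j$-th pair is $\{i,i'\}$ with $i<i'$, put $\Omega_j=e_ie_{i'}^\top-e_{i'}e_i^\top$. The map $\Omega(t)=\sum_j\rho_j^{-1/2}t_j\Omega_j$ is an isomorphism onto the skew-symmetric matrices, and

$$
\langle\Omega(s),\Omega(t)\rangle=2\sum_j s_jt_j/\rho_j .
$$

Any two consecutive coordinates of $t$ occur in a common column of $\Omega(t)$. Hence there are an index $i_p$ and a vector $v_p\perp e_{i_p}$ with

$$
v_p^\top\Omega(t)e_{i_p}=\langle w_p,t\rangle\qquad\text{for all }t .
$$

*Step 2: the image.* Choose $P+1$ of the blocks $2m(i,j)+\{0,\dots,m-1\}^2$, where $0\le i,j<\lfloor\nu/2m\rfloor$. Every patch meets at most one block. For $p\le P$, mark the position in row $i_p$ and in the column belonging to block $p$.

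Let $g^\circ$ equal $D_0v_p$ on block $p$ for $p\le P$, equal $(2h)^{-1/2}$ at one pixel of block $P+1$, and vanish elsewhere. The patches containing that pixel contribute exactly $(2h)^{-1}I$ to $Y(g^\circ)Y(g^\circ)^\top$. The other patches contribute a positive semi-definite matrix of trace $n\sum_p\|v_p\|^2$.

Let $V$ be the linear space of images $f$ for which all marked entries of $D_0^\top Y(f)$ vanish. Then $g^\circ\in V$. No unmarked entry vanishes identically on $V$:

- For row $i\ne i_p$ in the column of block $p$, take $f=D_0e_i$ on that block and zero elsewhere.
- Any other patch has a corner outside the first $P$ blocks. Take for $f$ the unit impulse at that corner.

Consequently, arbitrarily close to $g^\circ$ there is $g'\in V$ such that all unmarked entries of $G:=D_0^\top Y(g')$ are non-zero. Let $v_p'$ be the column of $G$ at block $p$, and define $w_p'$ by $\langle w_p',t\rangle=v_p'^\top\Omega(t)e_{i_p}$. Given $\zeta>0$, we can choose $g'$ so that $\|w_p'-w_p\|\le\zeta$ and $H:=GG^\top$ satisfies

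$$
\|H-(2h)^{-1}I\|_2\le\kappa_0:=1+n\sum_p\|v_p\|^2. \tag{4}
$$

Let $g''$ equal $\ell_p(t^0)D_0e_{i_p}$ on block $p$ for $p\le P$, and vanish elsewhere. The required image is

$$
g=\eta^{-1}g'+g''.
$$

The parameters are chosen in the order $h_0$, $\zeta$, $g'$, $\eta$.

*Step 3: a linear equation.* For small $h_0$, (4) makes $H$ positive definite. Given a set $J$ and numbers $|u_p|\le1$, there is then a unique $\Delta\in\mathbb R^d$ with

$$
H\Omega(\Delta)+\Omega(\Delta)H=-\sum_{p\in J}u_p\,(v_p'e_{i_p}^\top-e_{i_p}v_p'^\top). \tag{5}
$$

Take the inner product of (5) with $\frac12\Omega(e_j)$. By (4),

$$
\Big|\frac{\Delta_j}{h\rho_j}+\sum_{p\in J}u_pw'_{p,j}\Big|\le\kappa_1\|\Delta\|,
$$

where $\kappa_1$ depends only on $m$, the $w_p$ and the $\rho_j$. Require $P\zeta\le\xi/2$. For small $h_0$ it follows that $\|\Delta\|\le\kappa_2h$, with $\kappa_2$ depending on the same data. Decrease $h_0$ so that

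$$
h_0\le\tfrac1{20},\qquad \kappa_1\kappa_2h_0\le\tfrac{\xi}{2},\qquad \kappa_2h_0\max_p\|w_p\|\le\tfrac18 .
$$

Also require $\zeta\kappa_2T\le\xi/2$.

Entries zeroed in (2) have modulus at most $1$. We may therefore define $t^{k+1}=t^k+\Delta^k$, where $\Delta^k$ solves (5) with $J=J_k$ and $u_p=u_p^k$. Then (c) holds.

*Step 4: the filters.* In the rest of the proof, $O(\cdot)$ refers to $\eta\to0$. The constants may depend on everything already fixed, but not on the run. We show by induction that

$$
D_k=D_0\big(I+\eta\,\Omega(t^k-t^0)+O(\eta^2)\big). \tag{6}
$$

This is clear for $k=0$. Assume it for some $k\le T$, and put $X_k=D_k^\top Y$. Then $X_k=\eta^{-1}G+O(1)$. By (3), $C_k-X_k=O(1)$. The entries of $U_k-C_k$ have modulus at most $1$, so also $U_k=\eta^{-1}G+O(1)$. For small $\eta$, the unmarked entries of $U_k$ thus exceed $2$ in modulus. Hence $C_k$ is obtained from $U_k$ by zeroing just the marked entries indexed by $J_k$.

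The matrix $X_kU_k^\top$ is symmetric up to $O(1)$. For $k=0$ it is exactly symmetric. For $k\ge1$, the polar decomposition makes $X_kC_{k-1}^\top+\lambda_{k-1}D_k^\top D_{k-1}$ symmetric, and

$$
(1+\mu_{k-1})X_kU_k^\top=X_kX_k^\top+\mu_{k-1}X_kC_{k-1}^\top .
$$

Therefore $B_k:=\eta^2(X_kC_k^\top+\lambda_kI)$ satisfies

$$
B_k=H+O(\eta),\qquad
B_k-B_k^\top=-\eta\sum_{p\in J_k}u_p^k(v_p'e_{i_p}^\top-e_{i_p}v_p'^\top)+O(\eta^2). \tag{7}
$$

Since $B_k=\eta^2D_k^\top(YC_k^\top+\lambda_kD_k)$, this proves (a), and $D_k^\top D_{k+1}=\operatorname{polar}(B_k)$.

By smoothness, $\operatorname{polar}(B_k)=I+\Xi+O(\eta^2)$ with $\Xi=O(\eta)$ skew-symmetric. The symmetry of $\operatorname{polar}(B_k)^\top B_k$ gives

$$
H\Xi+\Xi H=B_k-B_k^\top+O(\eta^2).
$$

Comparing (7) with (5), we get $\Xi=\eta\,\Omega(\Delta^k)+O(\eta^2)$. This proves (6) for $k+1$.

*Step 5: the marked entries.* The column of $D_0^\top Y$ at block $p$ is $\eta^{-1}v_p'+\ell_p(t^0)e_{i_p}$, and $v_p'\perp e_{i_p}$. By (6), the $p$-th marked entry of $X_k$ is

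$$
x_p^k=\ell_p(t^0)+\langle w_p',t^k-t^0\rangle+O(\eta).
$$

Since $\|t^k-t^0\|\le\kappa_2hT$, we have $|x_p^k-\ell_p(t^k)|\le\xi h$ for small $\eta$. In particular, consecutive values $x_p^k$ differ by at most $1/4$.

We claim that $|u_p^k-x_p^k|\le3\mu/2$. The difference is zero for $k=0$. If $c_p^k$ denotes the corresponding entry of $C_k$, then (2) gives, inductively,

$$
|u_p^{k+1}-x_p^{k+1}|\le\mu|c_p^k-x_p^{k+1}|\le\mu\big(1+\tfrac32\mu+\tfrac14\big)\le\tfrac32\mu .
$$

Thus $|u_p^k-\ell_p(t^k)|\le\frac32\mu+\xi h$. All thresholds in the run lie in $[1-\mu/2,1]$, so (b) follows. □

### 3.2. A counter

Let $M\ge3$ be odd and $1\le r\le d$. Put $T=M^r$ and $Q_j=M^{r+1-j}$ for $1\le j\le r+1$. For integers $\phi_j$ with $\phi_1=0$, define, for $1\le j\le r$,

$$
\tau_j(x)=\operatorname{dist}(x+\phi_j,\,2Q_j\mathbb Z)-\tfrac12Q_j,
$$

$$
q_j(k)=\#\{a\in\mathbb Z:\ |a|<M/2,\ aQ_{j+1}>\tau_j(k)\}.
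$$

Set $q_0=0$. For integer $k$, the value $\tau_j(k)$ lies in $\frac12+\mathbb Z$ and changes by $\pm1$ at each step.

**Lemma 3.2.** *The $\phi_j$ can be chosen so that*

$$
\tau_j(k+1)-\tau_j(k)=(-1)^{q_{j-1}(k)},\qquad 1\le j\le r,\quad 0\le k<T. \tag{8}
$$

*With this choice, the vectors $q(k)=(q_1(k),\dots,q_r(k))$, $0\le k\le T$, are pairwise different.*

**Proof.** For $j=1$, (8) holds because $Q_1=T$. The number $q_j$ changes between $k$ and $k+1$ exactly when $\tau_j(k+\frac12)$ is a multiple of $Q_{j+1}$, and then it changes by one. We have

$$
\tau_j(k+\tfrac12)\equiv\pm\big(k+\phi_j+\tfrac12(1-Q_j)\big)\pmod{Q_j}.
$$

So the changes occur for exactly one residue class of $k$ modulo $Q_{j+1}$. Hence $(-1)^{q_j(k)}$ consists of alternating runs of length $Q_{j+1}$. For $j<r$, the same is true of the increments of $\tau_{j+1}$, and a choice of $\phi_{j+1}$ aligns the two sequences.

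Suppose $q(k)=q(k')$ with $0\le k<k'\le T$. On $[k,k']$, the function $\tau_1$ is monotone, so $q_1$ is monotone and hence constant. By (8), $\tau_2$ is monotone there, so $q_2$ is constant. Continuing in this way, $q_r$ is constant. But $q_r$ changes at every step, since $Q_{r+1}=1$. □

We now realize this counter by an image.

**Theorem 3.3.** *Let $m\ge2$, $\lambda>0$ and $b\ge0$. Let $M\ge3$ be odd, let $1\le r\le d$, and suppose*

$$
(M+1)r<\lfloor\nu/2m\rfloor^2 .
$$

*Put $T=M^r$. There is a $\nu\times\nu$ image on which every run with $\mu_k=0$ and $\lambda_k\le b$, in particular Algorithm 1, has the following properties.*

1. *For $0\le k\le T$, there are no ties and $YC_k^\top+\lambda_kD_k$ is invertible.*
2. *The patterns of $C_0,\dots,C_T$ are pairwise different. In particular, $\|C_{k+1}-C_k\|_F\ge\lambda$ for all $k<T$.*

**Proof.** Take $\lambda=1$, and let $\varepsilon>0$ be small. In this proof, the constants in $O(\cdot)$ depend only on $M$ and $r$. For $1\le j\le r$ and integers $|a|<M/2$, put $\sigma_a=(-1)^{(M-1)/2-a}$ and use the $(M+1)r$ probes

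$$
\ell_j(t)=\tfrac12-\varepsilon^{2j-1}t_j,\qquad
\ell_{j,a}(t)=1+\varepsilon^{2j}\big(t_j-ahQ_{j+1}+\varepsilon\sigma_at_{j+1}\big).
$$

The term containing $t_{j+1}$ is omitted when $j=r$. The gradients do not depend on $h$. Apply Proposition 3.1 with

$$
\rho_j=2\varepsilon^{1-2j},\qquad\xi=\varepsilon^{2r+1},\qquad h=\min\{h_0,\varepsilon\},\qquad\mu=0,
$$

and with $t_j^0=h\tau_j(0)$ for $j\le r$. The other coordinates play no role.

Suppose that, at a step $k\le T$,

$$
|t_j^k/h-\tau_j(k)|\le\tfrac14\qquad(1\le j\le r). \tag{9}
$$

By (b), $u_j^k=\frac12+O(\varepsilon)$ and $u_{j,a}^k=1+O(\varepsilon)$. More precisely,

$$
\Big|\frac{u_{j,a}^k-1}{h\varepsilon^{2j}}-\big(\tau_j(k)-aQ_{j+1}\big)\Big|\le\tfrac14+\varepsilon T+\varepsilon<\tfrac12 .
$$

Since $|\tau_j(k)-aQ_{j+1}|\ge\frac12$, there are no ties. Every $\ell_j$ is zeroed, and $\ell_{j,a}$ is zeroed exactly when $aQ_{j+1}>\tau_j(k)$. Thus the pattern of $C_k$ determines $q(k)$.

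At level $j$, the zeroed probes $\ell_{j,a}$ are those with the $q_j(k)$ largest values of $a$. Their signs $\sigma_a$ sum to $\frac12(1-(-1)^{q_j(k)})$. The coordinate $t_j$ occurs in $\ell_j$, in the $\ell_{j-1,a}$ when $j>1$, and in the $\ell_{j,a}$. The last group contributes $O(\varepsilon^{2j})$ to $F_j^k$. Hence

$$
F_j^k=\varepsilon^{2j-1}\big(\tfrac12(-1)^{q_{j-1}(k)}+O(\varepsilon)\big),
$$

and (c) gives

$$
(t_j^{k+1}-t_j^k)/h=(-1)^{q_{j-1}(k)}+O(\varepsilon).
$$

By (8), the error accumulated in at most $T$ steps is $O(T\varepsilon)$. For small $\varepsilon$, induction therefore proves (9) for all $k\le T$.

Part 1 now follows from (a), and the patterns are different by Lemma 3.2. Finally, if two patterns differ, some entry is zero in one matrix and has modulus at least $\lambda$ in the other. □

For the matching upper bound, we use a theorem of Basu, Pollack and Roy [15]. Consider a real algebraic set of dimension $d$ in $\mathbb R^l$, defined by polynomials of degree at most $2$. On this set, $s$ polynomials of degree at most $2$ realize at most

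$$
2\cdot3^{l-1}\sum_{j=0}^d\binom sj4^j
$$

sign vectors.

**Corollary 3.4.** *Fix $m\ge2$, and resolve ties either by always keeping or by always zeroing. For all sufficiently large $N=\nu^2$, the largest number of different patterns in a run of Algorithm 1 on an $N$-pixel image lies between*

$$
\Big(\frac{N}{2m^6}\Big)^{d}\quad\text{and}\quad\Big(\frac{1200N}{m^2}\Big)^{d}.
$$

**Proof.** For the lower bound, take $r=d$ and the largest admissible $M$ in Theorem 3.3. Then $M\sim N/(4m^2d)$, and $4m^2d<2m^6$.

For the upper bound, the pattern is determined by the signs of the $s=2nN$ functions $(D^\top Y)_{ij}\pm\lambda$ on the orthogonal group. The quoted theorem bounds their sign vectors by $3^{n^2}(4es/d)^d$. Since $n\ge4$, we have $3^{n^2}\le19^d$ and $s/d\le16N/(3n)$. The stated bound follows. □

**Remark.** For Algorithm 1, the conclusions of Theorem 3.3 persist under sufficiently small perturbations of the image and of $D_0$. Indeed, only finitely many steps are involved, and by Part 1 each is locally continuous with a locally constant pattern.

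## 4. Sparsity patterns generated by Algorithm 2

The previous construction does not give a sharp bound when $\mu>0$. It loses a large factor in energy from one level to the next, and it relies on precisely timed threshold crossings. We replace it by a construction that loses a constant factor per level and tolerates arbitrary decisions within the band of width $\beta$ in Proposition 3.1(b).

### 4.1. A family of probes producing a sawtooth

**Lemma 4.1.** *Let $z$ be a linear probe, $M$ a positive integer and $R$ a positive odd integer. There is a family of at most $7M$ probes, each an affine function of $z$, with the following property. Suppose the family is among the probes of Proposition 3.1, that $\beta R\le1/64$, and that $|z(t^k)|\le M$. Then its contribution to $F^k$ is $-(s/R)\nabla z$ for a number $|s|\le4$.*

*If, in addition, $|z(t^k)-2a|\le3/4$ for an integer $a$, then*

$$
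|s-(z(t^k)-2a)|\le\tfrac1{16},
$$

*and $a$ is determined by $J_k$.*

**Proof.** Start with the probes $(z-2q)/R$, $q\in\mathbb Z$. Those with $|2q|>R+M+1$ are never zeroed under the hypotheses, so omit them. If $R\le4M$, at most $R+M+2\le7M$ probes remain.

If $R>4M$, consider the probes with $|2q|\le R-M-1$. They are always zeroed, and their number $A$ is at most $R$. Replace them by $M$ copies of $\alpha z$, where $\alpha=\sqrt{A/M}/R$. Since $M\alpha\le\sqrt{M/R}\le\frac12$, these copies are also always zeroed. By symmetry in $q$, the replacement does not change the sum of $\ell\,\nabla\ell$ over the zeroed probes. The new family has at most $3M+2$ members.

Write $z=z(t^k)$. Let $I$ be the set of $q$ whose probes are zeroed, including the replaced ones. This set is determined by $J_k$. Let $2a$ be an even integer nearest to $z$, and put

$$
I^\circ=\{q:|q-a|\le(R-1)/2\},\qquad\text{so that}\qquad\sum_{q\in I^\circ}\frac{z-2q}{R}=z-2a .
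$$

By (b), the sets $I$ and $I^\circ$ can differ only at indices with $\big||z-2q|-R\big|\le\beta R$. There are at most two such indices, and there are none if $|z-2a|\le3/4$.

Using the entries $u_p^k$ in place of the values $\ell_p(t^k)$ gives

$$
\Big|s-\sum_{q\in I}\frac{z-2q}{R}\Big|\le(R+2)\beta+R\beta\le\tfrac1{16}.
$$

Here the term $R\beta$ covers the copies of $\alpha z$, if present. Thus $|s|\le1+2(1+\beta)+\frac1{16}\le4$. When $|z-2a|\le3/4$, we have $I=I^\circ$, which gives the remaining assertions. □

### 4.2. Worst-case analysis of Algorithm 2

**Lemma 4.2.** *Let $K_1,\dots,K_d$ be positive integers, and define*

$$
M_j=2^{11}K_j,\qquad R_1=1,\qquad R_j=(256M_j+1)R_{j-1}\quad(j\ge2).
$$

*Suppose that $\mu>0$, $3\mu R_d\le2^{-10}$ and $2^{22}\sum_jK_j<\lfloor\nu/2m\rfloor^2$. For every $b\ge0$, there is a $\nu\times\nu$ image on which every run with $\lambda=1$, $\lambda_k\le b$ and $\mu_k\le\mu$ has at least $K_1\cdots K_d$ different patterns.*

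**Proof.** Put $z_j=M_jt_j-t_{j+1}$ for $j<d$, and $z_d=M_dt_d$. Use the following probes:

- for each $j$, the family of Lemma 4.1 for $(z_j,M_j,R_j)$;
- for each $j\ge2$, four copies of $4t_j/\sqrt{R_{j-1}}$;
- $1024M_1$ copies of $4t_1-1/32$.

Their number is at most $2^{22}\sum_jK_j$. Set

$$
R_0=\frac1{256M_1},\qquad\xi=\frac1{64R_d},\qquad
\gamma_j=h\prod_{i<j}(256M_i),\qquad\rho_j=\frac{R_{j-1}\gamma_j}{h}.
$$

The numbers $\rho_j$ do not depend on $h$. Choose $h\le\min\{h_0,\mu\}$ so small that $\gamma_{d+1}\le1/64$. Then $\beta R_d\le2^{-10}$. Apply Proposition 3.1 with $t^0=(-\frac18,0,\dots,0)$ and $T=\lceil3/\gamma_1\rceil$.

*The recursion.* Suppose $\|t^k\|_\infty\le1/8$. Then $|z_j(t^k)|\le M_j$, and all probes of the last two kinds are zeroed. Let $s_j^k$ be the number given by Lemma 4.1 for the $j$-th family, and put $s_0^k=1/2$. From (c),

$$
t_j^{k+1}=t_j^k+\gamma_j\big(s_{j-1}^k-64t_j^k+\epsilon_j^k\big),\qquad|\epsilon_j^k|\le\tfrac1{16}. \tag{10}
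$$

To check the error bound, note that $\epsilon_j^k$ has three parts, each of modulus at most $1/64$:

- The $j$-th family contributes at most $4M_jR_{j-1}/R_j$.
- The errors $u_p^k-\ell_p(t^k)$ in the probes of the last two kinds contribute at most $16\beta\sqrt{R_d}$.
- The term $\delta_j^k$ contributes at most $\xi R_{j-1}$.

It follows from (10) that

$$
|t_j^{k+1}|\le\tfrac18(1-64\gamma_j)+5\gamma_j\le\tfrac18,\qquad|t_j^{k+1}-t_j^k|\le13\gamma_j. \tag{11}
$$

So (10) and (11) hold for all $k\le T$.

We need one consequence of (10):

(∗) *If $s_{j-1}^k\ge3/16$ at $3/\gamma_j$ or more consecutive indices, then $t_j^k>2^{-10}$ at one of them. The same holds with both signs reversed.*

Indeed, otherwise $t_j$ would increase by at least $\gamma_j/16$ at each of these steps. Its total increase would be at least $(3-\gamma_j)/16>\frac18+2^{-10}$, contradicting (11).

*Nested sweeps.* Call an interval of indices in $[0,T]$ a *$j$-sweep* if $t_j$ takes on it both a value above $2^{-10}$ and a value below $-2^{-10}$. By (∗), $[0,T]$ is a $1$-sweep.

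Let $I$ be a $j$-sweep and $a$ an integer with $|a|<K_j$. On $I$, the sequence $y^k=M_jt_j^k-2a$ takes values above $2$ and below $-2$. By (11), its steps are smaller than $\gamma_{j+1}/16$. Hence there is a subinterval $I'$ on which $|y^k|\le5/8$, and whose two neighbouring indices have $y^k>5/8$ and $y^k<-5/8$, in some order. Throughout $I'$,

$$
|z_j(t^k)-2a|\le\tfrac34. \tag{12}
$$

Next to the neighbour with $y^k>5/8$, the interval $I'$ contains at least $\lfloor4/\gamma_{j+1}\rfloor\ge3/\gamma_{j+1}$ consecutive indices with $y^k\ge3/8$. At these indices, $z_j(t^k)-2a\in[\frac14,\frac34]$, so $s_j^k\ge3/16$ by Lemma 4.1. At its other end, $I'$ likewise contains at least $3/\gamma_{j+1}$ consecutive indices with $s_j^k\le-3/16$. Thus $I'$ is non-empty, and for $j<d$ it is a $(j+1)$-sweep by (∗).

Apply this argument successively for $j=1,\dots,d$. For each integer vector $(a_1,\dots,a_d)$ with $|a_j|<K_j$, we obtain an index $k$ at which (12) holds with $a=a_j$ for every $j$. By Lemma 4.1, different vectors give different sets $J_k$. There are at least $K_1\cdots K_d$ such vectors. □

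**Theorem 4.3.** *For each $m\ge2$ there are $c_m>0$ and $N_m$ with the following property. Let $N=\nu^2\ge N_m$, $\lambda>0$, $b\ge0$ and $0<\mu\le1/10$. There is an $N$-pixel image on which every run with $\lambda_k\le b$ and $\mu_k\le\mu$ has at least*

$$
c_m\min\{N/\mu,\ N^d\}
$$

*different patterns.*

**Proof.** Take $\lambda=1$ and $N_m=2^{27}m^2d$. Put

$$
K_1=\lfloor N/N_m\rfloor,\qquad
K=\min\Big\{K_1,\ \big\lfloor2^{-20}(2^{12}\mu)^{-1/(d-1)}\big\rfloor\Big\}.
$$

Since $\lfloor\nu/2m\rfloor^2\ge N/(16m^2)$, we have $2^{22}dK_1<\lfloor\nu/2m\rfloor^2$.

If $K\ge1$, take $K_2=\dots=K_d=K$. Then $R_d\le(2^{20}K)^{d-1}\le(2^{12}\mu)^{-1}$, so Lemma 4.2 applies. It gives $K_1K^{d-1}\ge c_m\min\{N/\mu,N^d\}$ patterns.

If $K=0$, then $\mu$ is bounded below in terms of $m$, and it suffices to produce $K_1$ patterns. Use the probes $t_1-4q$ for $1\le q\le K_1$, together with $256K_1$ copies of $(t_1-11K_1)/(16K_1)$. Apply Proposition 3.1 with $\rho_j=\xi=1$, $t^0=0$, $h=\min\{h_0,1/20\}$ and $T=\lceil4K_1/h\rceil$. Then $\beta\le1/4$.

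While $0\le t_1^k\le4K_1$, the copies are zeroed, and their entries lie in $[-\frac{15}{16},-\frac3{16}]$. Their total contribution to $F_1^k$ is therefore in $[3,15]$. At most one probe $t_1-4q$ is zeroed, and it contributes at most $1$ in modulus. Hence each step increases $t_1$ by an amount in $[h,17h]$. For every $q$, some $k\le T$ thus has $|t_1^k-4q|\le1/2$. At that step, $t_1-4q$ is the only zeroed probe of its kind. This gives $K_1$ different patterns. □

Combining this theorem with the descent inequality gives the exact order for Algorithm 2.

**Corollary 4.4.** *Fix $m\ge2$, $\lambda>0$ and a bounded sequence of filter weights. Let $N=\nu^2\ge N_m$, and let $\mu_k=\mu$ with $N^{1-d}\le\mu\le1/10$. Taking the supremum over all runs on $N$-pixel images,*

$$
\sup\ \#\{k:\ C_{k+1}\text{ and }C_k\text{ have different patterns}\}\asymp\frac N\mu,
$$

$$
\sup\ \sum_k\|C_{k+1}-C_k\|_F^2\asymp\frac{\lambda^2N}{\mu},
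$$

*with constants depending only on $m$. Moreover, some run has $\sum_k\|C_{k+1}-C_k\|_F\ge c_m'\lambda N/\mu$, where $c_m'>0$ depends only on $m$.*

**Proof.** Summing (3) gives $\sum_k\|C_{k+1}-C_k\|_F^2\le nN\lambda^2/\mu$. Every pattern change has an increment of at least $\lambda/\sqrt{1+\mu}$, so there are at most $(1+\mu)nN/\mu$ changes. Conversely, $N/\mu\le N^d$, so Theorem 4.3 gives a run with at least $c_mN/\mu$ different patterns. The proof of that theorem always gives at least two patterns once $N_m$ is doubled, which we may assume. Hence there are at least $c_mN/(2\mu)$ changes, and all three lower bounds follow. □

## 5. Implications for image denoising

The experiments in [1] use $8\times8$ DCT filters as an initial guess, so that $d=2016$. For a $512\times512$ image, Theorem 3.3 applies with $M=3$ and $r=255$, because $4\cdot255<32^2$. There is thus a real-valued image of this size on which Algorithm 1 satisfies

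$$
\|C_{k+1}-C_k\|_F\ge\lambda\qquad\text{for all }k<3^{255},
$$

and $3^{255}>10^{121}$. None of these steps involves a tie or a singular SVD. This is a rigorous finite-time counterpart of the persistent increments in [1, Fig. 1(a)].

The results also separate the roles of the two proximal terms. With a bounded filter term alone, the worst-case number of patterns remains of order $N^d$. A coefficient term with fixed weight $\mu\le1/10$, such as the value $0.024$ used in [1], reduces it to order $N/\mu$. By Corollary 4.4, no better order holds over all images.

Three limitations should be noted. First, the constructed images have a very large dynamic range, and their filters stay close to the DCT during the iterations considered. We make no claim about 8-bit or natural images. Second, the constants in Section 4 are far from optimized. Third, Corollary 3.4 bounds the number of *different* patterns, and a run may revisit a pattern. We neither bound the total number of pattern changes of Algorithm 1 from above nor prove that it can diverge.
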